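\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Extreme CoES Can Be Estimable When CoVaR Is Not:\\ Sharp Limits under Asymptotic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
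\maketitle

\begin{abstract}
Recent estimators of extreme CoVaR and CoES for asymptotically independent losses assume that the Ledford--Tawn limit function has a positive slope at an axis. We determine how far this assumption can be removed. Under polynomial second-order conditions alone, with extreme value index $\gamma\in(0,1)$ and coefficient of tail dependence $\eta\in(1/2,1)$, we prove lower and upper bounds for the estimation error of both measures at every level $1-n^{-s}$, $s\ge1$. Their exponents agree, apart from the usual error of extrapolating the marginal tail. For $\eta\ge2/3$, every estimator of CoVaR is inconsistent at some law, however large the exponent of second-order convergence, and $2/3$ cannot be lowered. CoES has a different threshold. At level $1-1/n$, if the second-order remainder vanishes linearly at the axis, CoES can be estimated consistently when $\gamma\eta<1/2$ and cannot when $\gamma\eta>1/2$. Hence either measure can be estimable while the other is not.
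\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about systemic risk is how much one institution may lose while the market is in distress. CoVaR \citep{AB2016} answers it with a conditional quantile, and CoES with a conditional mean. Let $X$ be the loss of the institution and $Y$ that of the market, with continuous distribution functions $F_X$ and $F_Y$. With the distress event of \cite{GE2013}, the two measures at level $\tau$ are
\begin{align}
\covar_{X|Y}(\tau)&=\inf\{q:\ \bP(X>q\mid Y\ge\var_Y(\tau))\le1-\tau\},\label{eq:covar}\\
\coes_{X|Y}(\tau)&=\bE[X\mid X\ge\covar_{X|Y}(\tau),\ Y\ge\var_Y(\tau)],\label{eq:coes}
\end{align}
where $\var_Y(\tau)$ is the $\tau$-quantile of $Y$.

The event in \eqref{eq:coes} has probability $(1-\tau)^2$, so high levels can only be reached by extrapolation. \cite{NZZ2022} and \cite{ZH2025} developed such methods for tail dependent pairs. For asymptotically independent pairs the standard model is that of \cite{LT1996,LT1997}. Writing $\overline F_X=1-F_X$ and $\overline F_Y=1-F_Y$, it requires that, as $t\to\infty$,
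\begin{equation}\label{eq:LT}
C_t(x,y):=t^{1/\eta}\,\bP\big(\overline F_X(X)<x/t,\ \overline F_Y(Y)<y/t\big)\to C(x,y)\in(0,\infty),\qquad x,y>0.
\end{equation}
The limit is homogeneous of order $1/\eta$, and $\eta\in(1/2,1)$ corresponds to positive association. In this model \cite{CM2020} estimated the marginal expected shortfall, and \cite{DF2023} expressed the asymptotics of CoVaR through the inverse of the limit function.

The work closest to ours is \cite{Z2026}, which extrapolates both CoVaR and CoES with the exponent $\gamma(3-1/\eta)$, where $\gamma$ is the extreme value index of $X$. Besides second-order conditions, that exponent rests on what we call the \emph{axis condition}:
\begin{equation}\label{eq:axis}
C_1(x,1):=\partial C(x,1)/\partial x\ \text{ is continuous near }x=0,\quad\text{and}\quad C_1(0,1)>0.
\end{equation}
\cite{WLL2026} assume the same condition together with a parametric form of $C$. Yet \eqref{eq:axis} already fails for $C(x,y)=(x\wedge y)^{1/\eta}$, a form used in the simulations of both papers. Lower bounds for estimating univariate tails are well developed \citep{HW1984,N2014,CK2015}, but we know of no published one for CoVaR or CoES under \eqref{eq:LT}.

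This paper determines what any estimator can achieve once \eqref{eq:axis} is dropped and polynomial second-order conditions are kept (Assumption \ref{ass:main}). For each measure and each level $1-n^{-s}$, $s\ge1$, we give a lower bound with an explicit exponent. We also give an estimator that attains it, up to the error of marginal extrapolation, without knowing $\gamma$, $\eta$, $C$ or the margins. There are two main consequences.

First, for CoVaR the axis condition cannot be removed when $\eta\ge2/3$. Every estimator then has a single law at which, along a subsequence, it errs by a power of $n$. This covers the whole range $\eta>(7+\sqrt{17})/16\approx0.695$ of the limit theorems in \cite{Z2026}. For $\eta<2/3$ the condition can be removed at level $1-1/n$, provided \eqref{eq:LT} converges fast enough.

Second, for CoES at level $1-1/n$, with a remainder in \eqref{eq:LT} that vanishes linearly at the axis, the condition can be removed when $\gamma\eta<1/2$ and cannot when $\gamma\eta>1/2$. The twelve stocks analysed in \cite{Z2026} have $\hat\eta\in(0.79,0.87)$ and $\hat\gamma\in(0.29,0.42)$. At such values, in this setting, CoES is estimable and CoVaR is not.

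Section \ref{sec:meth} gives the framework and the two bounds. Section \ref{sec:models} constructs the least favourable models, and adds an example with negative association. Section \ref{sec:conc} concludes. The proofs are in the supplementary material at the end.

\section{Methodologies}\label{sec:meth}

We observe $n$ independent copies of $(X,Y)\sim F$. Let $S$ be the distribution function of $(\overline F_X(X),\overline F_Y(Y))$, and let $U_1=(1/\overline F_X)^{\leftarrow}$ be the tail quantile function. Fix $s\ge1$ and put
\[
\kappa=1/\eta,\qquad g(x)=C(x,1),\qquad p=n^{-s},\qquad \lambda=s(2-\kappa),\qquad m=p^{2-\kappa}=n^{-\lambda}.
\]
The targets are $Q_1(F)=\covar_{X|Y}(1-p)$ and $Q_2(F)=\coes_{X|Y}(1-p)$. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$ or on the law within its class.

Fix $a>1$, $\beta\in(0,1]$, $\rho>0$ and $K\ge16$. For $\gamma\in(0,\beta)$ and $\eta\in(1/2,1)$, let $\cF(\gamma,\eta)$ be the class of laws with continuous margins that satisfy the following assumption.

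\begin{assumption}\label{ass:main}
~
\begin{itemize}
\item[(a)] For some $c>0$, $|\log U_1(t)-\log(ct^\gamma)|\le Kt^{-\rho}$ for all $t\ge K$.
\item[(b)] The limit \eqref{eq:LT} holds with $C(1,1)\ge1/K$, and
\[
|C_t(x,1)-C(x,1)|\le Kt^{-a}x^\beta\qquad\text{for all }t\ge K,\ 0<x\le1.
\]
\end{itemize}
\end{assumption}

These are the second-order conditions of \citet[Assumption 2.2 (a), (b)]{Z2026} with explicit constants. In the notation there, every law that satisfies them with $\gamma_1<1$ and $\rho_1<0$ lies in such a class, with $a=-\alpha$, $\beta=\beta_1\wedge1$ and any $\rho<|\rho_1|$.

\begin{remark}
Assumption 2.1 (c) of \cite{Z2026} also asks that $\partial C/\partial y$ be positive at $(0,1)$. This cannot hold, since $C(0,y)=0$ for all $y$, so we read that assumption as \eqref{eq:axis}. That paper also writes CoES as an average of \eqref{eq:covar} over the level. The average differs from \eqref{eq:coes} in general, because it moves the conditioning event; we use \eqref{eq:coes}. Our proofs use none of the limit theorems of that paper.
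\end{remark}

Assumption \ref{ass:main} places no explicit restriction on the shape of $g$. Two restrictions come for free, one from homogeneity and one from the uniformity of the margins. Put
\begin{equation}\label{eq:par}
\theta=\frac{a+\beta(\kappa-1)}{a+\kappa-1}\in[\beta,1],\qquad
\sigma=\frac{a+\kappa-\beta}{a+\beta(\kappa-1)}\ge1,\qquad
\nu=\frac{a}{2a+\kappa}<\frac12 .
\end{equation}
The main case is $\beta=1$, where $\theta=\sigma=1$.

\begin{lemma}\label{lem:shape}
For $F\in\cF(\gamma,\eta)$, the function $z\mapsto g(z^\eta)$ is concave on $[0,1]$, and
\begin{gather}
x^\kappa/K\le g(x)\le2Kx^\theta\qquad(0\le x\le1),\label{eq:env}\\
g(y)-g(x)\ge(y^\kappa-x^\kappa)/(2K)\qquad\big(0\le x\le y\le(2K)^{-2/\beta}\big).\label{eq:slope}
\end{gather}
\end{lemma}

The concavity is not new: it also follows from the angular representation of $C$ in \cite{RL2009}. The envelopes \eqref{eq:env} bound the growth of both measures.

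\begin{proposition}\label{pro:range}
For $F\in\cF(\gamma,\eta)$ and large $n$,
\[
c\,p^{-2\gamma\eta}\lesssim Q_1(F)\le Q_2(F)\lesssim c\,p^{-\gamma\{1+(2-\kappa)/\theta\}}.
\]
\end{proposition}

For $\beta=1$ the upper exponent is $\gamma(3-1/\eta)$. The axis condition therefore selects one end of the interval $[2\gamma\eta,\gamma(3-1/\eta)]$. The interval shrinks to a point as $\eta\uparrow1$, so this freedom is peculiar to asymptotic independence.

\subsection{Lower bounds for arbitrary estimators}

The exponent for CoVaR is
\begin{equation}\label{eq:e1}
e_1=\lambda(\kappa/\theta-1)-\nu(1-\sigma\lambda)_+ .
\end{equation}
For CoES, let
\[
\zeta=\frac{\theta-\gamma}{\theta\sigma},\qquad \chi_1=\lambda\Big(1+\frac{\kappa-\beta}{a}\Big),\qquad \chi_2=\frac{\lambda(1-\gamma\eta)}{\zeta}.
\]
Since $\chi_2>\sigma\lambda$, exactly one case applies in the definition
\begin{equation}\label{eq:e2}
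e_2=\begin{cases}
\max\{\nu(\chi_1-1),\ \nu(\chi_2-1),\ \zeta(\chi_2-1)\},&\chi_1\vee\chi_2\le1,\\[2pt]
\max\{\frac{\gamma a}{\beta\kappa}(\chi_1-1),\ \zeta(\chi_2-1)\},&\sigma\lambda<1<\chi_1\vee\chi_2,\\[2pt]
\lambda\gamma(1/\theta-\eta),&\sigma\lambda\ge1.
\end{cases}
\end{equation}
Errors are measured on the logarithmic scale and compared with
\[
d_{1,n}(e)=\frac{\gamma\eta}{2}\log(1+n^e),\qquad d_{2,n}(e)=\frac12\log(1+n^e).
\]
For $e<0$ these describe a relative error of order $n^e$. For $e>0$ they describe an error by a factor of about $n^{\gamma\eta e/2}$ and $n^{e/2}$, respectively.

\begin{theorem}\label{th:lower}
Let $j\in\{1,2\}$ and $\varepsilon>0$, and let $T_n$ be any sequence of positive estimators. Write
\[
\pi_n(F)=\bP_F\big(|\log(T_n/Q_j(F))|>d_{j,n}(e_j-\varepsilon)\big).
\]
\begin{itemize}
\item[(i)] There is a single law $F\in\cF(\gamma,\eta)$, with $\overline F_X(x)=\overline F_Y(x)=x^{-1/\gamma}$ for $x\ge1$, such that $\limsup_n\pi_n(F)\ge1/2$.
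\item[(ii)] Let $\cF_0$ consist of the laws in $\cF(\gamma,\eta)$ that have these margins and a continuously differentiable $C$ satisfying \eqref{eq:axis} with $C_1(0,1)=1/16$. Then $\liminf_n\sup_{F\in\cF_0}\pi_n(F)\ge1/2$.
\end{itemize}
\end{theorem}

Part (ii) does not rule out consistency at each fixed law satisfying \eqref{eq:axis}. It shows that, in the worst case, the lower bound survives the axis condition even when $\eta$, $C_1(0,1)$ and both margins are known.

\subsection{Estimation without the axis condition}

Let $\overline F(x,y)=\bP_F(X>x,Y>y)$, and let $\overline F_n$ be its empirical version. We collect the laws that fit the data,
\[
\widehat\cF_n=\Big\{F'\in\bigcup_{\gamma',\eta'}\cF(\gamma',\eta'):\ \sup_{x,y}\Big|\overline{F'}(x,y)^{1/2}-\overline F_n(x,y)^{1/2}\Big|<\frac{\log n}{\sqrt n}\Big\},
\]
and take the geometric midpoint of their risk values,
\begin{equation}\label{eq:est}
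\widehat Q_j=\Big(\inf_{F'\in\widehat\cF_n}Q_j(F')\cdot\sup_{F'\in\widehat\cF_n}Q_j(F')\Big)^{1/2}.
\end{equation}
We set $\widehat Q_j=1$ if this is not a positive real number. The distance defining $\widehat\cF_n$ is continuous in the data, so the two extrema are semicontinuous and $\widehat Q_j$ is measurable. The estimator uses $a,\beta,\rho,K$ and no other knowledge of $F$. Optimizing a functional over a neighbourhood of the empirical law is a device we take from \cite{D1988}. Matching upper bounds with two-point lower bounds through a modulus of continuity follows \cite{DL1991}.

\begin{theorem}\label{th:upper}
For every $\gamma\in(0,\beta)$, $\eta\in(1/2,1)$, $j\in\{1,2\}$ and $\varepsilon>0$, as $n\to\infty$,
\[
\sup_{F\in\cF(\gamma,\eta)}\bP_F\Big(|\log(\widehat Q_j/Q_j(F))|>d_{j,n}(e_j+\varepsilon)+n^{\varepsilon-\rho/(2\rho+1)}\Big)\to0 .
\]
\end{theorem}

The last term is the univariate rate of \cite{HW1984}. The exponents of the two theorems agree whenever $e_j\ge-\rho/(2\rho+1)$. This always holds if $\rho\ge a\eta$, since $e_j>-\nu$.

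Call $Q_j$ \emph{estimable} if some estimators $T_n$ satisfy $T_n/Q_j(F)\to1$ in probability for every $F\in\cF(\gamma,\eta)$.

\begin{corollary}\label{cor:main}
The measure $Q_j$ is estimable, even uniformly, if $e_j<0$, and it is not estimable if $e_j>0$. Moreover:
\begin{itemize}
\item[(a)] If $\eta\ge2/3$, CoVaR is not estimable, whatever the values of $s\ge1$, $a$ and $\beta$.
\item[(b)] Let $\beta=1$ and $s=1$. CoVaR is estimable if $a\eta(2-3\eta)>2\eta-1$, and CoES is estimable if $\gamma\eta<1/2$. In each case the opposite strict inequality makes the measure not estimable.
\item[(c)] Let $\beta=1$ and $s\ge\eta/(2\eta-1)$. For both measures the optimal error factor, in the sense of Theorems \ref{th:lower} and \ref{th:upper}, is $p^{-\gamma(3-1/\eta-2\eta)/2+o(1)}$.
\end{itemize}
\end{corollary}

The critical $\eta$ for CoVaR in (b) increases from $1/\sqrt3$ to $2/3$ as $a$ goes from $1$ to $\infty$. All four combinations of estimability occur. In (c) the data no longer help to locate the growth exponent within the interval of Proposition \ref{pro:range}, and its midpoint is optimal. The length of that interval is at most $\gamma(3-2\sqrt2)$, with equality at $\eta=1/\sqrt2$.

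As an illustration, take the values $\gamma=1/3$ and $\eta=3/4$ simulated in \cite{Z2026}, with $a=2$ and $\beta=s=1$. Then $e_1=7/72$ and $e_2=-1/12$.

\section{Least Favourable Models}\label{sec:models}

All our examples place mass in a thin wedge along an axis. Let $\psi(z)=1-(1-z)_+^2$ and, for $t\in(0,1]$,
\[
\psi_t(x)=\psi\big((x/t)^\kappa\big),\qquad \Phi_t(u,y)=y^\kappa\psi_t(u/y).
\]
The derivative $\partial_u\Phi_t=\kappa u^{\kappa-1}t^{-\kappa}\psi'\big((u/(ty))^\kappa\big)$ is nonnegative and nondecreasing in $y$. Hence $\Phi_t$ is the distribution function of a measure, which is carried by $\{u\le ty\}$. For $v\in(0,1]$, let $\Lambda_{t,v}$ be its restriction to $\{y\le v/2\}$. Its mass is at most $v^\kappa$, and its marginal densities are at most $2\kappa v^{\kappa-1}/t$ and $\kappa$.

Call a measure $\mu$ on $[0,\frac12]^2$ \emph{admissible} if it has marginal densities $f_1,f_2\le1/2$. Write $|\mu|$ for its mass. We extend $\mu$ to the unit square by the densities
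\[
2(1-f_1(u))\ \text{ on }[0,\tfrac12]\times(\tfrac12,1],\qquad 2(1-f_2(y))\ \text{ on }(\tfrac12,1]\times[0,\tfrac12],\qquad 4|\mu|\ \text{ on }(\tfrac12,1]^2 .
\]
The result $P_\mu$ has uniform margins. Let $F_\mu$ be the law of $(U^{-\gamma},V^{-\gamma})$ for $(U,V)\sim P_\mu$. On $[0,\frac12]^2$ its function $S$ is the distribution function of $\mu$.

Let $\mu_\circ=\Lambda_{1,1}/(8\kappa)$, whose marginal densities are at most $1/4$. A \emph{base} is an admissible $\mu_*\ge\mu_\circ$ whose distribution function equals $y^\kappa g_*(u/y)$ for all small $y$, where $g_*$ is a finite nonnegative combination of functions $\psi_t$. Then $g_*$ is strictly increasing on $[0,1]$, and $g_*(x)/x^\kappa$ is nonincreasing and bounded by some $B$. We compare
\begin{equation}\label{eq:pair}
\mu_1=\mu_*+w\Lambda_{t,v},\qquad \mu_0=\mu_1-\delta\Lambda_{t,r},\qquad 0<\delta\le w,\quad 0<r\le v\le1.
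\end{equation}

\begin{lemma}\label{lem:pair}
Fix a base and let $n$ be large. Suppose that $\mu_1$ is admissible and $r\ge2p$.
\begin{itemize}
\item[(i)] The $\chi^2$-divergence of $F_{\mu_0}$ from $F_{\mu_1}$ is at most $4r^\kappa\delta^2/w$.
\item[(ii)] If $g_*(t)+w=m$, then $Q_1(F_{\mu_1})/Q_1(F_{\mu_0})\ge\{1+\delta/(Bt^\kappa)\}^{\gamma\eta}$.
\item[(iii)] If $g_*(t)+w\le m$, then $Q_2(F_{\mu_1})/Q_2(F_{\mu_0})\ge1+c_*\delta/(w-\delta+m^{1-\gamma\eta}t^\gamma)$, where $c_*>0$ depends only on $B,\gamma,\eta$.
\end{itemize}
\end{lemma}

If the bound in (i) is $o(1/n)$, the total variation distance between the two sample distributions tends to zero. We then call the pair \emph{indistinguishable}. The following models show the two obstructions in their simplest form. They use the base $\mu_\circ$ and have $S=C$ on $[0,\frac12]^2$, so the second-order remainder is zero. Write $\ell=\log n$.

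\begin{itemize}
\item \textbf{Model 1 (a flat stretch).} Take $p=1/n$, $v=r=1$, $t=\ell m$, $w=m-g_*(t)$ and $\delta=\sqrt{m/n}/\ell$. The function $g$ climbs to height about $m$ almost as early as \eqref{eq:env} allows, and then grows as slowly as \eqref{eq:slope} allows. The pair is indistinguishable, and the ratio of its CoVaRs is at least
\[
\big(1+n^{(\kappa-1)(3-2\kappa)/2+o(1)}\big)^{\gamma\eta}.
\]
This diverges for $\eta>2/3$.

\item \textbf{Model 2 (unseen mass).} Take $p=1/n$, $v=r=1$, $t=1/n$ and $w=\delta=1/(n\ell)$. With high probability the added wedge contributes no observation, and the pair is indistinguishable. The ratio of its CoESs is at least
\[
1+n^{(\kappa-1)(2\gamma\eta-1)+o(1)},
\]
which diverges for $\gamma\eta>1/2$. This is the mechanism of \cite{BS1956}, limited here by the uniform margins.

\item \textbf{Model 3 (negative association).} \cite{Z2026} leaves the case $\eta<1/2$ open. For this model only, let $\kappa>2$ and $p=n^{-s}$ with any $s>1/2$. Compare $\mu_\circ$ with $\mu_\circ+w\Lambda_{p,1}^\top$, where $\top$ exchanges the coordinates and $w=(p\wedge n^{-1})/\ell$. Both are admissible for large $n$, and they are indistinguishable because $nw\to0$. For the first, $S(1/2,p)\le p^\kappa<p^2$, so CoVaR is at most $2^\gamma$. For the second, $S(u,p)>wu^\kappa$ for $0<u\le1/2$, so CoVaR is at least $(w/p^2)^{\gamma\eta}\to\infty$. Thus, even over exactly homogeneous tails with known $\eta$ and margins, CoVaR has no uniformly consistent estimator at any of these levels.
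\end{itemize}

\section{Conclusion}\label{sec:conc}

Under Assumption \ref{ass:main}, extreme CoVaR is limited by how flat the limit function can be near the axis, and extreme CoES by how much poorly observed mass can lie there. The two limits give different thresholds. At level $1-1/n$ with $\beta=1$, $\gamma\le1/2$ and $\eta\ge2/3$, some assumption beyond the second-order conditions is necessary for CoVaR and none is necessary for CoES. We have not decided the boundary cases $e_j=0$. The estimator \eqref{eq:est} serves to show that the lower bounds are attained; a computationally convenient version that adapts to $a$ and $\beta$ remains to be found.

\section*{Supplementary Material}
\setcounter{equation}{0}\setcounter{lemma}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}

Throughout, $n$ is large and $\ell=\log n$. We write $A\preceq A'$ if $A\le\ell^{O(1)}A'$.

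\subsection*{S.1\quad Proofs of Lemma \ref{lem:shape} and Proposition \ref{pro:range}}

Assumption \ref{ass:main} (b) states that
\begin{equation}\label{eq:ray}
|S(xv,v)-v^\kappa g(x)|\le Kv^{\kappa+a}x^\beta\qquad(0<x\le1,\ 0<v\le1/K).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:shape}]
By \eqref{eq:ray}, $g$ is a uniform limit of continuous functions on $[0,1]$, and $g(0)=0$. The function $H(z,y)=C(z^\eta,y^\eta)$ is homogeneous of order one and has nonnegative increments over rectangles. Put $G(z)=H(z,1)$. For $0<z_1<z_2\le1$, let $z=\sqrt{z_1z_2}$ and $q=\sqrt{z_1/z_2}$. The increment over $[z_1,z]\times[q,1]$ gives
\[
(1+q)G(z)\ge G(z_1)+qG(z_2),\qquad\text{while}\qquad(1+q)z=z_1+qz_2 .
\]
So every chord has an interior point on or below the graph. If $G$ fell below some chord, a maximal interval on which it does so would contradict this. Hence $G$ is concave, and $G(z)\ge zG(1)\ge z/K$.

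Since $S(xv,v)\le xv$, \eqref{eq:ray} gives $g(x)\le xv^{1-\kappa}+Kv^ax^\beta$. The choice $v=K^{-1}x^{(1-\beta)/(a+\kappa-1)}$ yields $g(x)\le2Kx^\theta$. At $x_c=(2K)^{-2/\beta}$ we therefore have $g(x_c)\le1/(2K)$. The chord of $G$ over $[x_c^\kappa,1]$ then has slope at least $1/(2K)$, and concavity gives \eqref{eq:slope}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:range}]
Let $h(x)=p^{-\kappa}S(xp,p)$, and let $\xi=\overline F_X(Q_1)/p$ be the adjustment factor of \cite{NZZ2022}. Then $h(\xi)=m$, and $|h(x)-g(x)|\le Kp^ax^\beta$ on $(0,1]$. As $h(1)>m$ and $p^a=o(m)$, we get from \eqref{eq:env}
\begin{equation}\label{eq:xi}
|g(\xi)-m|\le Kp^a,\qquad m^{1/\theta}\lesssim\xi\lesssim m^\eta .
\end{equation}
Any $q$ with $\overline F_X(q)=u\in(0,1/K]$ lies between $U_1(1/u)$ and the right limit of $U_1$ at $1/u$. Hence
\begin{equation}\label{eq:marg}
|\log q-\log(cu^{-\gamma})|\le Ku^\rho .
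\end{equation}
It follows that
\begin{equation}\label{eq:rep}
Q_1=c(p\xi)^{-\gamma}\{1+O(p^\rho)\},\qquad Q_2=c\,p^{-\gamma}\frac Mm\{1+O(p^\rho)\},
\end{equation}
where, by Fubini's theorem,
\begin{equation}\label{eq:M}
M=\int_0^\xi x^{-\gamma}\,dh(x)=\gamma\int_0^\infty\frac{h(x)\wedge m}{x^{\gamma+1}}\,dx=m+\gamma\int_0^1\frac{h(x)\wedge m}{x^{\gamma+1}}\,dx .
\end{equation}
For the laws $F_\mu$, \eqref{eq:rep} is exact with $c=1$. On $(0,1]$ we have $h\wedge m\le(2Kx^\theta\wedge m)+Kp^ax^\beta$, and $\theta\ge\beta>\gamma$. So $M\lesssim m^{1-\gamma/\theta}$. The claim now follows from \eqref{eq:xi}, \eqref{eq:rep} and $pm^\eta=p^{2\eta}$.
\end{proof}

\subsection*{S.2\quad The two exponents}

For $N\ge1$ define
\[
b_N(x)=N^{-a/(a+\kappa)}x^{\beta\kappa/(a+\kappa)},\qquad
\Delta_N(w,x)=w\wedge\{w^\nu b_N(x)^{1-\nu}\}=w\wedge\{(w/N)^\nu x^{\beta(1-2\nu)}\}.
\]
The proofs will show that $N$ observations determine a value $g(x)=w$ to within about $\Delta_N(w,x)$. Since $1/\nu=2+\kappa/a$, the number $\Delta=\Delta_N(w,x)$ satisfies
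\begin{equation}\label{eq:bal}
N(\Delta/x^\beta)^{\kappa/a}\Delta^2\le w,\qquad\text{with equality if }w\ge b_N(x).
\end{equation}
Multiplying $N$, $w$ or $x$ by a constant, or by a power of $\ell$, changes $b_N$ and $\Delta_N$ by at most a factor of the same kind. We use this without comment. Put
\[
L=m^{1-\gamma\eta},\qquad \cD=\{(w,x):\ 0<x\le m^\eta,\ 0<w\le m\wedge x^\theta\}.
\]

\begin{lemma}\label{lem:exp}
~
\begin{itemize}
\item[(a)] $\Delta_n(m,m^{1/\theta})=n^{e_1}m^{\kappa/\theta}\ge p\vee mn^{-\nu}$.
\item[(b)] On $\cD$ we have $\Delta_n(w,x)\le n^{e_2}(w\vee Lx^\gamma)$ and $w\wedge b_n(x)\le n^{e_2}Lx^\gamma$.
\item[(c)] There is $(W,x)\in\cD$ with $W\ge m\wedge b_n(x)$ such that either the first inequality in (b) is an equality, or $W\le b_n(x)$ and the second is an equality.
\end{itemize}
\end{lemma}

\begin{proof}
From \eqref{eq:par},
\begin{equation}\label{eq:id}
\{b_n(x)/x^\theta\}^{1-\nu}=(nx^{\theta\sigma})^{-\nu}.
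\end{equation}
Hence $\Delta_n(m,m^{1/\theta})=m\{1\wedge(nm^\sigma)^{-\nu}\}$. This equals $n^{e_1}m^{\kappa/\theta}$. It is at least $mn^{-\nu}$, and at least $m\wedge n^{-1}\ge p$. This proves (a).

Let $x_0=n^{-1/(\theta\sigma)}$, so that $b_n(x)\ge x^\theta$ exactly when $x\le x_0$. Let
\[
x_1=L^{1/(\theta-\gamma)}\ \le\ x_2=m^{1/\theta}\ \le\ x_3=m^\eta,
\]
and define $x_4$ by $b_n(x_4)=m$. The power function $f(x)=b_n(x)/(Lx^\gamma)$ satisfies
\begin{equation}\label{eq:fval}
\begin{aligned}
f(x_0)&=n^{\zeta(\chi_2-1)},&\qquad f(x_1)^{1-\nu}&=n^{\nu(\chi_2-1)},\\
f(x_4)&=n^{\gamma a(\chi_1-1)/(\beta\kappa)},& f(x_3)^{1-\nu}&=n^{\nu(\chi_1-1)}.
\end{aligned}
\end{equation}

Suppose first that $\chi_1\vee\chi_2\le1$. Then $x_0\le x_1$, and $f\le1$ on $[x_1,x_3]$. Now $\Delta_n$ increases in $w$, while $\Delta_n/w$ does not. So for fixed $x\le x_3$ the ratio $\Delta_n(w,x)/(w\vee Lx^\gamma)$ is largest on $\cD$ at $w=x^\theta\wedge Lx^\gamma$, which is at most $m$. The maximum equals
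\[
\frac{x^{\theta-\gamma}}{L}\ \text{ on }(0,x_0],\qquad \frac{x^{\theta\nu}b_n(x)^{1-\nu}}{Lx^\gamma}\ \text{ on }[x_0,x_1],\qquad f(x)^{1-\nu}\ \text{ on }[x_1,x_3].
\]
This piecewise power function peaks at $x_0$, $x_1$ or $x_3$. At each of them $w\ge b_n(x)$, and the peak is $n^{e_2}$ by \eqref{eq:fval}. This proves (c) and the first inequality in (b). The second is the first applied to $w\wedge b_n(x)$, which here is at most $Lx^\gamma$.

In the other two cases of \eqref{eq:e2} we have $e_2>0$, so the first inequality is trivial. For the second, we maximize $\min\{m,x^\theta,b_n(x)\}/(Lx^\gamma)$ over all $x>0$. If $\sigma\lambda<1$, then $x_0<x_4$, and the numerator is successively $x^\theta$, $b_n(x)$ and $m$, with breaks at $x_0$ and $x_4$. The maximum is $f(x_0)\vee f(x_4)=n^{e_2}$. If $\sigma\lambda\ge1$, then $x_2\le x_0$ and the numerator is $m\wedge x^\theta$. The maximum is at $x_2$ and equals $m^{1-\gamma/\theta}/L=n^{e_2}$. In both cases the maximizer is at most $x_3$, since beyond $x_3$ the ratio is below one. The numerator there is $W=m\wedge b_n(x)$, which gives (c).
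\end{proof}

\subsection*{S.3\quad Proofs of Lemma \ref{lem:pair} and Theorem \ref{th:lower}}

\begin{proof}[Proof of Lemma \ref{lem:pair}]
(i) We have $0\le\mu_1-\mu_0\le(\delta/w)\mu_1$, and the marginal densities of $\mu_1$ satisfy $f_i\le1-f_i$. Hence $|dP_{\mu_0}/dP_{\mu_1}-1|\le\delta/w$ on each of the four squares. On each square, the difference of the two laws has mass $|\mu_1-\mu_0|\le\delta r^\kappa$ in absolute value. Multiplying these bounds gives (i).

(ii) Since $p\le r/2$, the functions $h$ of the two laws agree on $[0,1]$ with $g_1=g_*+w\psi_t$ and $g_0=g_*+(w-\delta)\psi_t$. Their adjustment factors satisfy $\xi_1=t<\xi_0$ and $g_*(\xi_0)=g_*(t)+\delta$. Therefore
\[
(\xi_0/\xi_1)^\kappa\ge g_*(\xi_0)/g_*(t)\ge1+\delta/(Bt^\kappa),
\]
and \eqref{eq:rep} gives (ii).

(iii) On $[0,t]$ we have $g_1\le m$ and $\psi_t(x)\ge(x/t)^\kappa$. By \eqref{eq:M}, $M_1-M_0\ge\gamma\delta t^{-\gamma}/(\kappa-\gamma)$. Also $g_0\wedge m\le(Bx^\kappa\wedge m)+(w-\delta)\psi_t$. So $M_0$ is at most a constant times $L+(w-\delta)t^{-\gamma}$, and (iii) follows.
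\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
We use Le Cam's two-point argument. In Steps 1 and 2 the base is arbitrary but fixed, with marginal densities at most $3/8$, and constants may depend on it.

\emph{Step 1: an indistinguishable pair.} Suppose that $t\le1$ and
\begin{equation}\label{eq:choice}
m\wedge b_n(t)\preceq w\le t^\theta/\ell^2 .
\end{equation}
In \eqref{eq:pair} take
\[
\delta=\Delta_{n\ell^3}(w,t),\qquad v=(\ell w/t^\beta)^{1/a},\qquad r=(\ell\delta/t^\beta)^{1/a}.
\]
Then $r\le v\le1$, and
\[
wv^{\kappa-1}/t=\ell^{(\kappa-1)/a}(w/t^\theta)^{1+(\kappa-1)/a}\le\ell^{-2}.
\]
So the perturbation adds at most $4/\ell^2$ to either marginal density, and $\mu_1$ is admissible.

For all $x,y>0$,
\[
0\le\Phi_t(xy,y)-\Phi_t\big(xy,y\wedge\tfrac v2\big)\le y^\kappa\psi_t(x)\,1\{y>v/2\}\le2y^\kappa(x/t)^\beta(2y/v)^a ,
\]
and likewise with $r$ in place of $v$. Multiplying by $w$ and by $\delta$ shows that either perturbation adds at most $2^{a+2}/\ell$ to the constant in \eqref{eq:ray}.

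By \eqref{eq:choice}, $r^a\succeq m\wedge n^{-a/(a+\kappa)}\ge p$. As $a>1$, this gives $r\ge2p$, so Lemma \ref{lem:pair} applies. By \eqref{eq:bal}, $nr^\kappa\delta^2/w\le\ell^{\kappa/a-3}\to0$, so the pair is indistinguishable.

\emph{Step 2: separation.} For $j=1$ take $t=(\ell^2m)^{1/\theta}$ and $w=m-g_*(t)\sim m$. Then \eqref{eq:choice} holds, and $\delta/t^\kappa\succeq n^{e_1}$ by Lemma \ref{lem:exp} (a).

For $j=2$ take $(W,x)$ from Lemma \ref{lem:exp} (c), and put $t=x/\ell$ and $w=W/\ell^3$. Then \eqref{eq:choice} holds and $g_*(t)+w\le m$. If $W\le b_n(x)$, then $w\le b_{n\ell^3}(t)$, so $\delta=w$. In both alternatives of Lemma \ref{lem:exp} (c) we obtain $\delta/(w-\delta+Lt^\gamma)\succeq n^{e_2}$.

For either $j$, Lemma \ref{lem:pair} now gives
\[
\log\{Q_j(F_{\mu_1})/Q_j(F_{\mu_0})\}>2d_{j,n}(e_j-\varepsilon).
\]
No value of $\log T_n$ is within $d_{j,n}(e_j-\varepsilon)$ of both logarithms. Since the pair is indistinguishable,
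\begin{equation}\label{eq:two}
\pi_n(F_{\mu_0})\vee\pi_n(F_{\mu_1})\ge1/2-o(1).
\end{equation}

\emph{Step 3: stability.} Fix $n$, and consider admissible measures $\mu\ge\mu_\circ$ under the total variation norm. The map $\mu\mapsto P_\mu$ is continuous. The adjustment factor is continuous, because $h$ is strictly increasing on $[0,1]$. The integral \eqref{eq:M} is continuous by dominated convergence, because $h(x)\le x/p$. By Fatou's lemma, $\mu\mapsto\pi_n(F_\mu)$ is lower semicontinuous.

\emph{Step 4: proof of (i).} Start from $\mu^{(0)}=\mu_\circ$. Given the base $\mu^{(i-1)}$, use \eqref{eq:two} to choose $n_i>n_{i-1}$ and a member $\mu^{(i)}$ of the corresponding pair with $\pi_{n_i}(F_{\mu^{(i)}})>1/2-1/i$. This measure is again a base. By Step 3 the inequality persists within some distance $\epsilon_i>0$ of $\mu^{(i)}$.

The increment $\mu^{(i)}-\mu^{(i-1)}$ is a nonnegative measure of mass at most $n_i^{-\lambda}$. We take $n_i$ so large that this mass is below $2^{-i}\min_{k<i}\epsilon_k$, and that $2^{a+2}/\log n_i\le2^{-i-3}$. Then $\mu^{(i)}$ converges to a measure $\mu$, and by Step 1 all marginal densities stay below $3/8$. Summing the remainder bounds of Step 1 shows that $F_\mu$ satisfies \eqref{eq:LT} and \eqref{eq:ray}, with $C(1,1)\ge1/16$. Thus $F_\mu\in\cF(\gamma,\eta)$. As $\mu$ is within $\epsilon_i$ of $\mu^{(i)}$, we have $\pi_{n_i}(F_\mu)>1/2-1/i$ for all $i$.

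\emph{Step 5: proof of (ii).} Use the base $\mu_\circ$. Add to both measures of the pair the measure on $\{y\le1/2\}$ with distribution function $\omega y^\kappa\psi(u/(\omega y))/32$, where $0<\omega<1$. This is a measure because its $u$-derivative $y^{\kappa-1}\psi'(u/(\omega y))/32$ is nonnegative and nondecreasing in $y$. Its marginal densities are at most $1/16$, its mass is at most $\omega$, and it adds no remainder in \eqref{eq:ray}. It adds $\omega\psi(x/\omega)/32$ to $g$, so both new laws lie in $\cF_0$. For each $n$ let $\omega\to0$, and apply Step 3 and \eqref{eq:two}.
\end{proof}

\subsection*{S.4\quad Proof of Theorem \ref{th:upper}}

We use the relative deviation inequalities of Vapnik and Chervonenkis; see \citet[Theorem 5.1]{BBL2005}. Let $P_n$ be the empirical measure of $n$ independent draws from $P$. Consider a class of sets $E$ that picks out at most $\mathbb S$ subsets from any $2n$ points. Then each of
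\[
\sup_E\frac{P(E)-P_n(E)}{\sqrt{P(E)}}\qquad\text{and}\qquad\sup_E\frac{P_n(E)-P(E)}{\sqrt{P_n(E)}}
\]
exceeds $z>0$ with probability at most $4\mathbb S\,e^{-nz^2/4}$. For upper quadrants $\mathbb S\le(2n+1)^2$. Hence $F\in\widehat\cF_n$ with probability tending to one, uniformly in $F$.

On this event, the logarithmic error of \eqref{eq:est} is at most half the range of $\log Q_j$ over $\widehat\cF_n$. The rest of the proof bounds that range deterministically. Let $F',F''\in\widehat\cF_n$. Primes label the objects attached to these laws and do not denote derivatives. Unprimed parameters belong to the true law. With $N=n/(2\ell)^2$,
\begin{equation}\label{eq:close}
\sup_{x,y}\Big|\overline{F'}(x,y)^{1/2}-\overline{F''}(x,y)^{1/2}\Big|\le N^{-1/2}.
\end{equation}
Letting one argument tend to $-\infty$ gives the same bound for the margins. Put $\epsilon_n=n^{-\rho/(2\rho+1)}$.

\medskip\noindent\emph{Step 1: the copulas.} We claim that for $0<x\le1$, $v\le1/(2K)$ and $u=xv$, the values $S'=S'(u,v)$ and $S''=S''(u,v)$ satisfy
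\begin{equation}\label{eq:cop}
|S'-S''|\lesssim\sqrt{(S'\wedge S'')/N}+N^{-1}+v^{(\kappa'\wedge\kappa'')+a}x^\beta .
\end{equation}
If $Nu<9$, this holds because $S',S''\le u$. Otherwise suppose that $S'\ge S''$, and put $z=3(Nu)^{-1/2}\le1$. Choose thresholds whose marginal tail probabilities under $F'$ are $u$ and $v$. By \eqref{eq:close}, their tail probabilities under $F''$ are at most $(1+z)u$ and $(1+z)v$. Hence
\[
\sqrt{S'}\le S''\big((1+z)u,(1+z)v\big)^{1/2}+N^{-1/2}.
\]
Two applications of \eqref{eq:ray}, with $\kappa''<2$, give
\[
S''\big((1+z)u,(1+z)v\big)\le(1+3z)S''+O(v^{\kappa''+a}x^\beta).
\]
Moreover $zS''\le3\sqrt{S''/N}$, since $S''\le u$. Squaring the first of these two displays yields \eqref{eq:cop}.

\medskip\noindent\emph{Step 2: the parameters.} As in the estimator of \cite{P1999}, we read $\kappa$ off two diagonal points. Let $k=\kappa'\wedge\kappa''$ and $v=N^{-1/(2a+k)}$. One of $S'(v,v)$ and $S''(v,v)$ is of order $v^k$, so \eqref{eq:cop} gives $S'(v,v)/S''(v,v)=1+O(v^a)$. The same holds at $v/2$. By \eqref{eq:ray},
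\[
S'(v,v)/S'(v/2,v/2)=2^{\kappa'}\{1+O(v^a)\},
\]
and likewise for $F''$. Hence $|\kappa'-\kappa''|\lesssim v^a$.

Next let $u=N^{-1/(2\rho+1)}$. A point with $X$-tail probability $u$ under $F'$ has tail probability $u\{1+O(u^\rho)\}$ under $F''$. By \eqref{eq:marg}, $\log(c'u^{-\gamma'})-\log(c''u^{-\gamma''})=O(u^\rho)$. The same holds at $u/2$.

The constants so far depend only on $a,\rho,K$. Taking $F''=F$, we conclude that every $F'\in\widehat\cF_n$ satisfies
\begin{equation}\label{eq:parclose}
|\kappa'-\kappa|\preceq n^{-\nu},\qquad|m'/m-1|\preceq n^{-\nu},\qquad|\gamma'-\gamma|+|\log(c'/c)|\preceq\epsilon_n .
\end{equation}
Fix a large constant $A$. For $x\in[n^{-A},1]$, replacing $\kappa',\eta',\theta'$ or $\gamma'$ by its unprimed version changes a power of $x$ by a factor $1+o(1)$. In particular, \eqref{eq:xi} gives $m^{1/\theta}\lesssim\xi'\lesssim m^\eta$.

\medskip\noindent\emph{Step 3: the limit functions.} For arbitrary $F',F''\in\widehat\cF_n$ we claim that
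\begin{equation}\label{eq:gclose}
|g'(x)-g''(x)|\preceq\Delta_n\big(g'(x)\vee g''(x),x\big)\qquad(0<x\le1).
\end{equation}
Let $w=g'(x)\vee g''(x)\le2Kx^\beta$ and $\Delta=\Delta_N(w,x)$. If $w\le b_N(x)$, then $\Delta=w$ and the claim is immediate. Otherwise take $v=(2K)^{-2}(\Delta/x^\beta)^{1/a}$. Since $b_N(x)\le\Delta\le w$, we have $1/n\le v\le1/(2K)$. Also $v^ax^\beta\asymp\Delta$, and $Nv^\kappa\asymp w/\Delta^2$ by \eqref{eq:bal}. Divide \eqref{eq:cop} by $v^\kappa$, and use \eqref{eq:ray} and \eqref{eq:parclose}:
\[
|g'(x)-g''(x)|\preceq\sqrt{\frac{w}{Nv^\kappa}}+\frac1{Nv^\kappa}+v^ax^\beta+wn^{-\nu}\lesssim\Delta+wn^{-\nu}.
\]
Finally $\Delta=(w/N)^\nu x^{\beta(1-2\nu)}\gtrsim N^{-\nu}w^{1-\nu}\gtrsim wn^{-\nu}$. This proves \eqref{eq:gclose}.

\medskip\noindent\emph{Step 4: CoVaR.} Suppose that $\xi'\le\xi''$. Then $g'(\xi')\vee g''(\xi')\lesssim m$. By \eqref{eq:slope}, \eqref{eq:xi}, \eqref{eq:parclose}, \eqref{eq:gclose} and Lemma \ref{lem:exp} (a),
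\begin{align*}
\frac{(\xi'')^{\kappa''}-(\xi')^{\kappa''}}{2K}&\le g''(\xi'')-g''(\xi')\\
&\le|g'(\xi')-g''(\xi')|+|m'-m''|+2Kp^a\ \preceq\ \Delta_n(m,\xi').
\end{align*}
The function $\Delta_n(m,x)/x^\kappa$ decreases in $x$, and $\xi'\gtrsim m^{1/\theta}$. So $(\xi''/\xi')^{\kappa''}-1\preceq n^{e_1}$, again by Lemma \ref{lem:exp} (a). With \eqref{eq:rep} and \eqref{eq:parclose} this gives
\[
|\log\{Q_1(F')/Q_1(F'')\}|\le2d_{1,n}(e_1+\varepsilon)+n^\varepsilon\epsilon_n .
\]

\medskip\noindent\emph{Step 5: CoES.} Define, with the true $\gamma$ and $m$,
\[
J'=m+\gamma\int_{n^{-A}}^1\frac{g'(x)\wedge m}{x^{\gamma+1}}\,dx .
\]
We compare it with $M'$ in \eqref{eq:M}. Since $h'(x)\le x/p$, the part of that integral over $(0,n^{-A})$ is $O(p)$ when $A$ is large. Replacing $h'$ by $g'$ costs $O(p^a)$. Replacing $\gamma',m'$ by $\gamma,m$ is controlled by \eqref{eq:parclose}. As $J'\ge m$,
\begin{equation}\label{eq:MJ}
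|\log(M'/J')|\preceq\epsilon_n+n^{-\nu}+p/m .
\end{equation}
The last two terms are negative powers of $n$. By Lemma \ref{lem:exp} (a) and (b), each is at most $\Delta_n(m,m^\eta)/m\le n^{e_2}$.

By monotonicity, $J'x^\gamma\ge g'(x)\wedge m$ on $[n^{-A},1]$. By \eqref{eq:env}, $g'(x)\ge m$ once $x$ exceeds a constant multiple of $m^\eta$. Hence $J'\gtrsim L$.

Let $D(x)=g''(x)\wedge m-g'(x)\wedge m$, and consider $x\in[n^{-A},1]$ with $D(x)>0$. Then $g'(x)<m\wedge g''(x)$ and $x\lesssim m^\eta$, while $g''(x)\lesssim x^\theta$. Up to constants we may therefore use Lemma \ref{lem:exp} (b).
\begin{itemize}
\item If $g''(x)\le2g'(x)$, then \eqref{eq:gclose} and the first inequality of that lemma give
\[
D(x)\preceq\Delta_n(g'(x),x)\lesssim n^{e_2}\{g'(x)\vee Lx^\gamma\}\lesssim n^{e_2}J'x^\gamma .
\]
\item If $g''(x)>2g'(x)$, then \eqref{eq:gclose} gives $g''(x)\preceq g''(x)^\nu b_n(x)^{1-\nu}$, that is, $g''(x)\preceq b_n(x)$. The second inequality gives
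\[
D(x)\preceq\min\{m,x^\theta,b_n(x)\}\lesssim n^{e_2}Lx^\gamma\lesssim n^{e_2}J'x^\gamma .
\]
\end{itemize}
Integrating against $x^{-\gamma-1}\,dx$ costs one factor $A\ell$, so $J''-J'\preceq n^{e_2}J'$. The same holds with the two laws exchanged. Combining this with \eqref{eq:rep}, \eqref{eq:parclose} and \eqref{eq:MJ},
\[
|\log\{Q_2(F')/Q_2(F'')\}|\le2d_{2,n}(e_2+\varepsilon)+n^\varepsilon\epsilon_n .
\]
Steps 4 and 5 prove the theorem.\qed

\subsection*{S.5\quad Proof of Corollary \ref{cor:main}}

The first assertion follows from Theorem \ref{th:upper} and Theorem \ref{th:lower} (i) with small $\varepsilon$.

Since $\theta\le1\le\sigma$ and $\lambda\ge2-\kappa$,
\[
e_1\ge\lambda(\kappa-1)-\nu(1-\lambda)_+\ge(\kappa-1)(2-\kappa-\nu),
\]
with equality throughout when $\beta=s=1$. For $\kappa\le3/2$ the right side is positive, because $\nu<1/2$. This proves (a). The inequality $2-\kappa<\nu$ is equivalent to $a\eta(2-3\eta)>2\eta-1$, and likewise for the reverse inequalities. This proves (b) for CoVaR.

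For $\beta=s=1$ we have $\sigma\lambda<1$ and
\[
\chi_1-1=(\kappa-1)\Big(\frac{2-\kappa}{a}-1\Big)<0,\qquad \chi_2-1=\frac{(\kappa-1)(2\gamma\eta-1)}{1-\gamma}.
\]
So $e_2$ has the sign of $2\gamma\eta-1$, which proves (b) for CoES.

In (c) we have $\lambda\ge1$. Therefore $\gamma\eta e_1=e_2=\gamma\lambda(1-\eta)=s\gamma(3-1/\eta-2\eta)$.\qed

\end{document}
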